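# Viscosity regularization beyond contractions and the role of uniform smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The explicit viscosity iteration for an accretive operator and a nonexpansive mapping is studied when the contraction is replaced by $g=f+h$, where $f$ is a continuous strong pseudocontraction and $h$ is compact, subject to an invariance condition and a growth bound. The space is reflexive, with a uniformly Gâteaux differentiable norm and the fixed point property. The compatibility hypothesis of Li and Zhao is kept, and their parameter conditions are relaxed. Suppose that $f$ extends to a neighborhood of the solution set, or that $f$ is uniformly continuous on bounded sets, or that the space is uniformly smooth. Then the iterates are relatively compact, and we give a necessary and sufficient condition for their strong convergence to a given point under all admissible errors. It involves only the values of $g$ on the solution set, and it holds for a unique point when $h=0$. Without the three alternatives, convergence can fail for a bounded continuous strong pseudocontraction, even in a uniformly convex space. This settles a question of Li and Zhao for their scheme and leads to a characterization of uniform smoothness.

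*Keywords:* Accretive operator, viscosity approximation, strong pseudocontraction, compact perturbation, uniform smoothness.

*2020 MSC:* 47H06, 47H09, 47J25, 46B20.

## 1. Introduction and preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$, and
$$J(x)=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$$
is its normalized duality mapping. All spaces below are smooth, so $J$ is single-valued and is the Gâteaux derivative of $\frac12\|\cdot\|^2$. The space is uniformly smooth exactly when $J$ is norm-to-norm uniformly continuous on bounded sets. Its norm is uniformly Gâteaux differentiable exactly when $x\mapsto\langle v,Jx\rangle$ is uniformly continuous on bounded sets for each $v\in E$. This continuity is then also uniform for $v$ in any compact set.

Let $C\subset E$ be nonempty, closed and convex. A mapping $S:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $\operatorname{Fix}(S)$ is its fixed point set. A retraction $Q_C$ of $E$ onto $C$ is sunny if $Q_C(Q_Cx+t(x-Q_Cx))=Q_Cx$ for $t\ge0$. We say that $E$ has the fixed point property if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$ has a fixed point. Uniformly convex spaces and uniformly smooth spaces have this property; see [1, 11]. A recent preprint [15] asserts it for all reflexive spaces, but we do not use that result.

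Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous and vanish exactly at $0$. We call $f:D\subset E\to E$ a *$\Phi$-pseudocontraction* if
$$\langle f(x)-f(y),J(x-y)\rangle\le\|x-y\|^2-\Phi(\|x-y\|),\quad\forall x,y\in D.$$
The choice $\Phi(t)=(1-k)t^2$, $k\in(0,1)$, gives the *strong pseudocontractions* with constant $k$, which include the $k$-contractions. A mapping is *bounded* if its range is bounded. It is *compact* if it is continuous and sends bounded sets to relatively compact sets.

An operator $A\subset E\times E$ is accretive if $\langle v-v',J(x-x')\rangle\ge0$ whenever $v\in Ax$ and $v'\in Ax'$. It is $m$-accretive if also $\operatorname{Ran}(\mathrm{Id}+rA)=E$ for all $r>0$. The resolvent $R_r=(\mathrm{Id}+rA)^{-1}$ of an accretive operator is nonexpansive, and its fixed point set is $A^{-1}(0)$.

The viscosity method of Moudafi [14] selects a fixed point of a nonexpansive mapping by mixing a vanishing multiple of a contraction $g$ into the iteration. Xu [22] extended it to uniformly smooth spaces, and Chang et al. [5] applied it to $SR_r$. For constant $g$ and an averaged iteration, Suzuki [19] needed only a uniformly Gâteaux differentiable norm, together with convergence of the implicit scheme. Li and Zhao [13] considered
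$$\begin{cases}x_0\in C,\\ y_n=\delta_nx_n+\lambda_nSR_{r_n}x_n+\omega_nQ_Ce_n,\\ x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_ny_n,\quad\forall n\ge0.\end{cases}\tag{1.1}$$
They proved strong convergence for a contraction $g$ in a uniformly smooth space, assuming that $r_n\to r>0$ and $\operatorname{Fix}(SR_r)=\operatorname{Fix}(S)\cap A^{-1}(0)\ne\emptyset$, along with conditions on the weights. Referring to Qin et al. [16], they asked in [13, Remark 2.4] for an extension to continuous bounded strong pseudocontractions in spaces that are not uniformly smooth.

Explicit schemes with more general $g$ are known. Suzuki [20] allowed Meir–Keeler contractions, and hybrid steepest descent methods allow $\mathrm{Id}-g$ to be Lipschitz and strongly accretive; see, for instance, [4]. In Hilbert spaces, Yamada and Ogura [23] weakened the monotonicity requirement under finite-dimensionality or a shrinking condition. The recent papers [10, 18], on rates and on vanishing resolvent parameters, retain a contraction. Even for Mann's iteration, which is the case $S=\mathrm{Id}$ and $A=0$, the standard theorems on continuous strong pseudocontractions assume either uniform smoothness [6] or uniform continuity [7]. The reason is that the iteration pairs $g(x_n)$ with $J(x_{n+1}-p)$, while pseudocontractivity controls its pairing with $J(x_n-p)$.

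In this paper, we show that both uniformity assumptions can be dropped when the pseudocontraction is defined near the solution set, and that they cannot both be dropped in general. We also allow compact perturbations, so that $g$ need not be pseudocontractive at all, and we determine exactly when the method with errors converges. We need the following lemmas.

**Lemma 1.1.** *For all $x,y\in E$, $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$.*

This is the subgradient inequality for $\frac12\|\cdot\|^2$. The next estimate follows from the resolvent identity.

**Lemma 1.2** ([2]). *If $A$ is accretive, $r,s>0$, and $x$ is in the domains of $R_r$ and $R_s$, then $\|R_sx-R_rx\|\le\frac{|s-r|}{r}\|x-R_rx\|$.*

**Lemma 1.3** ([8]). *Let $T$ be a nonexpansive self-mapping of a bounded convex subset $B$ of a normed space. Let $z_m\in B$ and $z_{i+1}=(1-\gamma_i)z_i+\gamma_iTz_i$, where $\gamma_i\in(0,1)$. Then, for $n>m$,*
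$$\|z_n-Tz_n\|\le\operatorname{diam}(B)\Big(\pi\sum_{i=m}^{n-1}\gamma_i(1-\gamma_i)\Big)^{-1/2}.$$

The following minimization device goes back to Reich [17] and to Takahashi and Ueda [21].

**Lemma 1.4.** *Let $E$ be reflexive with the fixed point property, and let $T:C\to C$ be nonexpansive. Let $\{z_j\}\subset C$ be bounded with $\|z_j-Tz_j\|\to0$. For a free ultrafilter $\mathcal U$, put $\psi(y)=\lim_{\mathcal U}\|z_j-y\|$. Then $\psi$ attains its minimum over $C$ at a fixed point of $T$. Moreover, if $p\in C$, $s\in(0,1)$ and $\{u_j\}\subset C$ is relatively compact, then*
$$2s\lim_{\mathcal U}\langle u_j-p,J(z_j-p-s(u_j-p))\rangle\le\psi(p)^2-\min_C\psi^2.$$

*Proof.* The function $\psi$ is convex, continuous and coercive, and $\psi\circ T\le\psi$. Its minimizers form a nonempty bounded closed convex $T$-invariant set, which contains a fixed point. By Lemma 1.1,
$$\|z_j-p-s(u_j-p)\|^2\le\|z_j-p\|^2-2s\langle u_j-p,J(z_j-p-s(u_j-p))\rangle.$$
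Since $p+s(u_j-p)$ converges along $\mathcal U$ to a point of $C$, the inequality follows. $\square$

**Lemma 1.5.** *Let $m:\mathbb R\to[0,\infty)$ be bounded, with $m(t)\le m(s)+K(t-s)$ for some $K\ge0$ and all $s\le t$. If $(m^2)'\le-2\Phi(m)$ almost everywhere, then $m\equiv0$.*

*Proof.* The function $m^2$ is the sum of a linear function and a nonincreasing one. Hence
$$m(t)^2-m(s)^2\le\int_s^t(m^2)'\le-2\int_s^t\Phi(m),\quad s\le t.$$
Thus $m$ is nonincreasing. If $m(t_0)>0$, then $\Phi(m)$ has a positive lower bound on $(-\infty,t_0]$, which contradicts the boundedness of $m$. $\square$

The last lemma is used only for the counterexamples.

**Lemma 1.6.** *Let $C$ be a closed convex cone, and let $\{x_n\}_{n\ge0}\subset C$ consist of distinct points and have no cluster point. Let $v_n\in C$ and $\ell_n\in E^*$ satisfy $\|v_n\|\le1$, $\ell_n\ge0$ on $C$, and $\ell_n(x_n)=0$. Assume that, for each $n$,*

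(i) *$\ell_n(w)\langle v_n,Jw\rangle\ge0$ for all $w\in C-C$;*

(ii) *for every $\varepsilon>0$ there is $\delta>0$ such that $w\in C-C$ and $|\ell_n(w)|\le\delta\|w\|$ imply $|\langle v_n,Jw\rangle|\le\varepsilon\|w\|$.*

*Then, for each $k\in(0,1)$, there is a bounded, locally Lipschitz strong pseudocontraction $g:C\to C$ with constant $k$ such that $g(x_n)=v_n$ for all $n$.*

*Proof.* Choose positive radii $\rho_n\to0$ so that the closed balls $B(x_n,\rho_n)$ are disjoint. These balls form a locally finite family. Let $\delta_n$ correspond in (ii) to $\varepsilon=2^{-n-2}k\rho_n$, and put
$$\varphi_n(x)=\Big(1-\frac{\|x-x_n\|}{\rho_n}-\frac{\ell_n(x)}{\rho_n\delta_n}\Big)_+,\qquad g(x)=\sum_{n\ge0}\varphi_n(x)v_n,\quad x\in C.$$
On $C$, the function $\varphi_n$ takes values in $[0,1]$ and vanishes outside $B(x_n,\rho_n)$. Hence $g$ maps $C$ into $C$, is bounded and locally Lipschitz, and satisfies $g(x_n)=v_n$.

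Let $x,y\in C$ and $w=x-y$. If $|\ell_n(w)|\le\delta_n\|w\|$, then $|\varphi_n(x)-\varphi_n(y)|\le2\|w\|/\rho_n$, and so
$$(\varphi_n(x)-\varphi_n(y))\langle v_n,Jw\rangle\le2^{-n-1}k\|w\|^2.$$
If $\ell_n(w)>\delta_n\|w\|$, then $\varphi_n(x)\le\varphi_n(y)$ and $\langle v_n,Jw\rangle\ge0$, so the left side is nonpositive. The remaining case is symmetric. Summing over $n$ gives $\langle g(x)-g(y),Jw\rangle\le k\|w\|^2$. $\square$

## 2. Main results

Given $F\subset C$ and $g:C\to C$, a *complete trajectory* is a Lipschitz curve $p:\mathbb R\to F$ with relatively compact range such that, for almost every $t$,
$$\langle p'(t)+p(t)-g(p(t)),J(p(t)-y)\rangle\le0,\quad\forall y\in F.\tag{2.1}$$
This notion depends only on the restriction of $g$ to $F$. The constant complete trajectories are the solutions $x^*\in F$ of the variational inequality
$$\langle x^*-g(x^*),J(x^*-y)\rangle\le0,\quad\forall y\in F.\tag{2.2}$$

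**Theorem 2.1.** *Let $E$ be a real reflexive Banach space with a uniformly Gâteaux differentiable norm and the fixed point property, and let $C\subset E$ be closed and convex. Let $A$ be accretive with $\operatorname{Dom}(A)\subset C\subset\bigcap_{s>0}\operatorname{Ran}(\mathrm{Id}+sA)$. Let $S:C\to C$ be nonexpansive, let $r>0$, and assume that*
$$F:=\operatorname{Fix}(S)\cap A^{-1}(0)=\operatorname{Fix}(SR_r)\neq\emptyset.$$
*Let $g=f+h$, where $f:C\to E$ is a continuous $\Phi$-pseudocontraction, $h:C\to E$ is compact, and, for some $\theta\in[0,1)$ and $M\ge0$,*
$$f(x)+h(y)\in C,\qquad\|f(x)\|+\|h(x)\|\le\theta\|x\|+M,\quad\forall x,y\in C.\tag{2.3}$$
*Assume one of the following:*

(H1) *$f$ extends to a continuous $\Phi$-pseudocontraction on a set $D\supset C$ whose interior contains $F$ (this is automatic if $C=E$);*

(H2) *$f$ is uniformly continuous on bounded sets;*

(H3) *$E$ is uniformly smooth.*

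*Let $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$ satisfy*

(a) *$\alpha_n+\beta_n+\gamma_n=1$ and $\sum_n\alpha_n=\infty$;*

(b) *$\alpha_n/(\beta_n\gamma_n)\to0$ and $|r_n-r|/\beta_n\to0$.*

*Call a sequence $\{x_n\}\subset C$ admissible if*
$$x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_nSR_{r_n}x_n+\xi_n,\quad\forall n\ge0,\tag{2.4}$$
*where $\|\xi_n\|\le o(\alpha_n)+\varepsilon_n$ for some summable sequence $\varepsilon_n\ge0$. Then the following hold.*

(1) *Every admissible sequence is relatively compact. Each of its cluster points lies on a complete trajectory, and in particular in $F$.*

(2) *Let $x^*\in F$. All admissible sequences converge strongly to $x^*$ if and only if the constant $x^*$ is the only complete trajectory.*

(3) *Suppose that $\langle g(p)-g(q),J(p-q)\rangle<\|p-q\|^2$ for all distinct $p,q\in F$, as is the case when $h=0$. Then (2.2) has a unique solution $x^*\in F$, and every admissible sequence converges strongly to it.*

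*Proof.* Put $T=SR_r$ and $T_n=SR_{r_n}$. These are nonexpansive self-mappings of $C$ that fix every point of $F$. For an admissible sequence and a fixed $p\in F$, (2.3) gives a constant $M_1$ such that
$$\|x_{n+1}-p\|\le(1-(1-\theta)\alpha_n)\|x_n-p\|+M_1\alpha_n+\varepsilon_n.$$
Hence $\|x_n-p\|\le\max\{\|x_0-p\|,M_1/(1-\theta)\}+\sum_i\varepsilon_i$, and $\{x_n\}$ is bounded.

For use in (2), Steps 1–4 treat more generally a bounded sequence $\{x_n\}\subset C$ with
$$x_{n+1}=\alpha_n(f(x_n)+h_n)+\beta_nx_n+\gamma_nT_nx_n+\xi_n,\tag{2.5}$$
where $\{h_n\}$ is any relatively compact sequence in $h(C)$. Admissible sequences correspond to $h_n=h(x_n)$. The sequence $\{f(x_n)+h_n-x_n\}$ is bounded, so there is $K$, independent of $q$, such that
$$\|x_{n+1}-q\|\le\|x_n-q\|+K\alpha_n+\varepsilon_n,\quad\forall q\in F.\tag{2.6}$$

*Step 1. We show that $\|x_n-Tx_n\|\to0$ and $\|x_{n+1}-x_n\|\to0$.*

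By (b) and Lemma 1.2,
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nTx_n+d_n,\qquad\|d_n\|\le o(\beta_n\gamma_n)+\varepsilon_n.$$
Also $\sum_n\beta_n\gamma_n=\infty$. Let $B$ be the intersection of $C$ with a ball that is centered in $F$ and contains $\{x_n\}$. Then $T(B)\subset B$.

Fix $L>0$. For large $n$, choose $m<n$ with $L\le\sum_{i=m}^{n-1}\beta_i\gamma_i\le L+1$; then $m\to\infty$ as $n\to\infty$. Start the iteration of Lemma 1.3 at $z_m=x_m$. We have $\|x_n-z_n\|\le\sum_{i=m}^{n-1}\|d_i\|\to0$. Since $1-\gamma_i\ge\beta_i$, it follows that
$$\limsup_{n\to\infty}\|x_n-Tx_n\|\le\operatorname{diam}(B)/\sqrt{\pi L}.$$
Letting $L\to\infty$ proves the first assertion. The second follows because $d_n\to0$.

*Step 2. We derive the basic inequality.*

Fix $p\in F$. Since $\|\beta_n(x_n-p)+\gamma_n(T_nx_n-p)\|\le(1-\alpha_n)\|x_n-p\|$ and $\alpha_n\to0$, Lemma 1.1 gives
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2+2\alpha_n\big(\langle f(x_n)+h_n-p,J(x_{n+1}-p)\rangle-\|x_n-p\|^2\big)\\&+o(\alpha_n)+O(\varepsilon_n).\end{aligned}\tag{2.7}$$
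We claim that
$$\langle f(x_n)-f(p),J(x_{n+1}-p)\rangle\le\|x_n-p\|^2-\Phi(\|x_n-p\|)+o(1).\tag{2.8}$$
Under (H2), Step 1 lets us replace $f(x_n)$ by $f(x_{n+1})$. Under (H3), it lets us replace $J(x_{n+1}-p)$ by $J(x_n-p)$. In both cases (2.8) follows.

Under (H1) we move the comparison point instead. Put
$$p_n=p+x_n-x_{n+1}.$$
Then $p_n\to p$, so $p_n\in D$ for large $n$ and $f(p_n)\to f(p)$. Since $x_n-p_n=x_{n+1}-p$, pseudocontractivity gives
$$\langle f(x_n)-f(p_n),J(x_{n+1}-p)\rangle\le\|x_{n+1}-p\|^2-\Phi(\|x_{n+1}-p\|),$$
and (2.8) follows again.

The points $u_n=f(p)+h_n$ form a relatively compact sequence in $C$. Uniform Gâteaux differentiability therefore gives $\langle u_n-p,J(x_{n+1}-p)-J(x_n-p)\rangle\to0$. Combining this with (2.7) and (2.8), we obtain
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\alpha_n\Delta_n+o(\alpha_n)+O(\varepsilon_n),\tag{2.9}$$
where
$$\Delta_n=\langle u_n-p,J(x_n-p)\rangle-\Phi(\|x_n-p\|).$$

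*Step 3. We show that $\{x_n\}$ is relatively compact, with all cluster points in $F$.*

Put $t_n=\sum_{i<n}\alpha_i$. For $t\ge0$, define $n(t)$ by $t_{n(t)}\le t<t_{n(t)+1}$, and put $x(t)=x_{n(t)}$. Let $\mathcal U$ be any free ultrafilter on the indices $j$. For $t\in\mathbb R$, set
$$\phi_t(y)=\lim_{\mathcal U}\|x(t_j+t)-y\|,\qquad m(t)=\min_C\phi_t.$$
By Step 1 and Lemma 1.4, the minimum is attained in $F$. The function $m$ is bounded, and (2.6) gives $m(t)\le m(s)+K(t-s)$ for $s\le t$. In particular, $m$ is differentiable almost everywhere.

Fix a point $t$ of differentiability. Choose $p\in F$ with $\phi_t(p)=m(t)$, and define $u_n$ and $\Delta_n$ with this $p$. For $\eta>0$, let $i_j$ maximize $\Delta_i$ over $n(t_j+t)\le i\le n(t_j+t+\eta)$. Summing (2.9) between these two indices yields
$$m(t+\eta)^2\le\phi_{t+\eta}(p)^2\le m(t)^2+2\eta\lim_{\mathcal U}\Delta_{i_j}.\tag{2.10}$$

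Put $\psi_\eta(y)=\lim_{\mathcal U}\|x_{i_j}-y\|$. This function also attains its minimum over $C$ in $F$. Applying (2.6) after and before the index $i_j$, we find that
$$m(t+\eta)-K\eta\le\min_C\psi_\eta\le\psi_\eta(p)\le m(t)+K\eta.$$
Thus both $\psi_\eta(p)$ and $\min_C\psi_\eta$ tend to $m(t)$ as $\eta\downarrow0$.

Let $\varepsilon>0$. Since $\{u_i-p\}$ is relatively compact, there is $s\in(0,1)$, independent of $\eta$, such that
$$|\langle u_i-p,J(x_i-p)-J(x_i-p-s(u_i-p))\rangle|\le\varepsilon,\quad\forall i\ge0.$$
Lemma 1.4 now gives
$$\lim_{\mathcal U}\Delta_{i_j}\le\varepsilon+\frac{\psi_\eta(p)^2-\min_C\psi_\eta^2}{2s}-\Phi(\psi_\eta(p)).$$
Insert this in (2.10), subtract $m(t)^2$ and divide by $\eta$. Letting $\eta\downarrow0$ and then $\varepsilon\downarrow0$, we get $(m^2)'(t)\le-2\Phi(m(t))$.

By Lemma 1.5, $m(0)=0$. This says that $\{x_j\}$ converges in norm along $\mathcal U$ to a point of $F$. Since $\mathcal U$ was arbitrary, Step 3 is proved.

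*Step 4. We identify the limit curves.*

Let $w:\mathbb R\to E$ be continuous. Say that a Lipschitz curve $p:\mathbb R\to F$ is *driven by $w$* if, for all $y\in F$ and $s\le t$,
$$\|p(t)-y\|^2-\|p(s)-y\|^2\le2\int_s^t\langle f(p)+w-p,J(p-y)\rangle\,d\sigma.\tag{2.11}$$
The integrand is continuous, and $p$ is differentiable almost everywhere because $E$ is reflexive. Hence (2.11) is equivalent to the condition that, for almost every $t$,
$$\langle p'+p-f(p)-w,J(p-y)\rangle\le0,\quad\forall y\in F.\tag{2.12}$$
In particular, the complete trajectories are the curves $p$ with relatively compact range that are driven by $h\circ p$.

At most one bounded curve is driven by a given $w$. Indeed, suppose that $p$ and $q$ are two such curves. Take $y=q(t)$ in (2.12) for $p$, take $y=p(t)$ in (2.12) for $q$, and add. This gives, almost everywhere,
$$(\|p-q\|^2)'\le2\langle f(p)-f(q),J(p-q)\rangle-2\|p-q\|^2\le-2\Phi(\|p-q\|).$$
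Lemma 1.5 shows that $p=q$.

By Step 3, $\operatorname{dist}(x_n,F)\to0$. Together with (2.6), this gives
$$\|x(t)-x(s)\|\le K(t-s)+o(1),\quad t\ge s\to\infty.$$
By the Arzelà–Ascoli argument, every sequence $s_j\to\infty$ has a subsequence along which $x(s_j+\cdot)$ converges locally uniformly to a Lipschitz curve $p:\mathbb R\to F$ with relatively compact range.

Suppose that also $h_{n(s_j+t)}\to w(t)$ for each $t$, with $w$ continuous. The sequence $\{f(x_n)+h_n\}$ is now known to be relatively compact. Hence (2.7), written for a point $y\in F$, becomes
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\alpha_n\langle f(x_n)+h_n-x_n,J(x_n-y)\rangle+o(\alpha_n)+O(\varepsilon_n).$$
Summation and dominated convergence give (2.11). Thus $p$ is driven by $w$.

*Step 5. We prove (1) and (2).*

Let $\{x_n\}$ be admissible and let $x_{n_j}\to z$. Apply Step 4 with $s_j=t_{n_j}$ and $h_n=h(x_n)$. The limit curve $p$ is driven by $h\circ p$ and satisfies $p(0)=z$. This proves (1) and the sufficiency in (2). It also shows that a complete trajectory exists, since the choice $\xi_n=0$ produces an admissible sequence.

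For the necessity, let $p\not\equiv x^*$ be a complete trajectory. We form a curve $q:[0,\infty)\to F$ by running successively through pieces $p|_{[a_j,b_j)}$, chosen so that
$$b_j-a_j\to\infty,\qquad\|p(b_j)-p(a_{j+1})\|\to0,\qquad q(t)\not\to x^*\ \text{ as }t\to\infty.$$
There are three cases.

- If $p(t)\not\to x^*$ as $t\to+\infty$, take $[a_j,b_j)=[j^2,(j+1)^2)$.
- If $p(\sigma_j)\to z\ne x^*$ for some $\sigma_j\downarrow-\infty$, arrange that $\sigma_j-\sigma_{j+1}\to\infty$ and take $[a_j,b_j)=[\sigma_{j+1},\sigma_j)$.
- Otherwise $p(t)\to x^*$ as $t\to\pm\infty$, and we take $[a_j,b_j)=[-j,j)$.

Define $\{x_n\}$ by (2.5) with any $x_0\in C$, with $h_n=h(q(t_n))$ and with $\xi_n=0$. By (2.3), this sequence lies in $C$ and is bounded.

Let $s_j\to\infty$. Along a subsequence, $x(s_j+\cdot)\to\hat p$ and $q(s_j+\cdot)\to\hat q$ locally uniformly, with Lipschitz limits. By Step 4, $\hat p$ is driven by $h\circ\hat q$. On a fixed bounded interval, $q(s_j+\cdot)$ eventually has at most one jump, and its size tends to zero. Passing to the limit in (2.11) shows that $\hat q$ is also driven by $h\circ\hat q$. Hence $\hat p=\hat q$. Since $\{s_j\}$ was arbitrary, $\|x(t)-q(t)\|\to0$.

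It follows that $x_n\not\to x^*$. On the other hand, $\{x_n\}$ satisfies (2.4) with the errors $\alpha_n(h(q(t_n))-h(x_n))$. These are $o(\alpha_n)$, because $h$ is uniformly continuous on compact sets. So $\{x_n\}$ is admissible, and (2) is proved.

*Step 6. We prove (3).*

Let $p$ and $q$ be complete trajectories. As in Step 4,
$$(\|p-q\|^2)'\le2\langle g(p)-g(q),J(p-q)\rangle-2\|p-q\|^2\le0$$
almost everywhere. Suppose that $p(t_0)\ne q(t_0)$. For $t\le t_0$, the pair $(p(t),q(t))$ then stays in a compact subset of $F\times F$ that misses the diagonal. The middle expression has a negative maximum on that set, so $\|p(t)-q(t)\|\to\infty$ as $t\to-\infty$. This is impossible.

There is therefore exactly one complete trajectory. Its translates in time are also complete trajectories, so it is a constant $x^*$. Thus $x^*$ is the unique solution of (2.2), and (2) completes the proof. $\square$

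For the scheme of Li and Zhao we obtain the following result.

**Corollary 2.2.** *Let $E$ be as in Theorem 2.1. Let $A$ be $m$-accretive, let $C=\overline{\operatorname{Dom}(A)}$ be convex, and let $Q_C$ be a sunny nonexpansive retraction onto $C$. Let $S:C\to C$ be nonexpansive and let $r>0$ satisfy $F=\operatorname{Fix}(S)\cap A^{-1}(0)=\operatorname{Fix}(SR_r)\ne\emptyset$. Let $g:C\to C$ be either a contraction, or a continuous bounded strong pseudocontraction for which one of (H1)–(H3) holds with $f=g$. Let $\{e_n\}\subset E$ be bounded, and assume that the weights in (1.1) lie in $(0,1)$ and that*

(a) *$\alpha_n+\beta_n+\gamma_n=\delta_n+\lambda_n+\omega_n=1$;*

(b) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(c) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*

(d) *$\sum_n\omega_n<\infty$, $\limsup_n\delta_n<1$, and $0<r_n\to r$.*

*Then the sequence (1.1) converges strongly to the unique solution $x^*\in F$ of (2.2).*

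*Proof.* Condition (2.3) holds with $f=g$ and $h=0$, and a contraction satisfies (H2). Fix $p\in F$ and $M_1$ with $\|g(x)-p\|\le\theta\|x-p\|+M_1$ on $C$. By convexity,
$$\|x_{n+1}-p\|\le\max\Big\{\|x_n-p\|,\frac{M_1}{1-\theta},\sup_i\|e_i-p\|\Big\},$$
so $\{x_n\}$ is bounded. Now (1.1) is (2.4) with the weights $\alpha_n$, $\beta_n+\gamma_n\delta_n$ and $\gamma_n(1-\delta_n)$, and with $\xi_n=\gamma_n\omega_n(Q_Ce_n-SR_{r_n}x_n)$. The last two weights are bounded away from zero, and $\sum_n\|\xi_n\|<\infty$. Theorem 2.1(3) applies. $\square$

The next theorem shows that the alternatives (H1)–(H3) cannot all be omitted.

**Theorem 2.3.** *There exist*

- *a uniformly convex space $E$, isomorphic to $\ell_2$, with a uniformly Gâteaux differentiable norm and a weakly sequentially continuous duality mapping,*
- *an $m$-accretive operator $A$ whose domain $C$ is a closed convex sunny nonexpansive retract of $E$,*
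- *a nonexpansive $S:C\to C$ with $\operatorname{Fix}(SR_r)=\operatorname{Fix}(S)\cap A^{-1}(0)\ne\emptyset$ for all $r>0$,*

*with the following property. Let $k\in(0,1)$ and $r_n>0$, and let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\gamma:=\inf_n\gamma_n>0$. Then there is a bounded, locally Lipschitz strong pseudocontraction $g:C\to C$ with constant $k$ for which the sequence (2.4), with $x_0=0$ and $\xi_n=0$, has no strongly convergent subsequence.*

*Proof.* For $d\ge1$, put $p_d=1+1/d$ and equip $X_d=\mathbb R\times\mathbb R^d$ with the norm $N_d$ given by
$$N_d(a,b)^2=\tfrac12(a^2+|b|^2)+\tfrac12\big(|a|^{p_d}+|b|^{p_d}\big)^{2/p_d},$$
where $|b|$ is the Euclidean norm. Let $E$ be the $\ell_2$-sum of the spaces $X_d$, and let $|\cdot|_2$ be its natural Hilbert norm. We have $|x|_2^2\le\|x\|^2\le\frac32|x|_2^2$, and $\|x\|^2-\frac12|x|_2^2$ is convex. Hence $E$ is uniformly convex and isomorphic to $\ell_2$.

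Each $X_d$ is smooth and finite-dimensional, and $J$ acts blockwise. Thus $J$ is weakly sequentially continuous. Also, $\langle v,J(\cdot)\rangle$ is uniformly continuous on bounded sets for finitely supported $v$, and by density for every $v$. So the norm is uniformly Gâteaux differentiable. It is invariant under changes of sign of the coordinates. Consequently, if $v$ is a coordinate unit vector with coordinate functional $\ell$, then
$$\ell(w)\langle v,Jw\rangle\ge0,\qquad\text{and}\qquad\langle v,Jw\rangle=0\ \text{ if }\ell(w)=0.\tag{2.13}$$

Let $C$ be the cone of vectors with nonnegative coordinates. For $x\in C$, let $Ax$ consist of the vectors of $-C$ whose support is disjoint from that of $x$. By (2.13), $\langle v,J(x-y)\rangle\ge0$ for $v\in Ax$ and $y\in C$, so $A$ is accretive. The decomposition $x=x^+-x^-$ shows that $A$ is $m$-accretive and that $R_sx=x^+$ for all $s>0$. This resolvent is a sunny nonexpansive retraction onto $C=A^{-1}(0)$.

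Define $S$ blockwise by
$$(a,b)\mapsto(N_d(a,b),0).$$
Since $N_d(1,0)=1$, the mapping $S$ is nonexpansive. It fixes $0$, and $SR_s=S$ on $C$ for all $s>0$.

Partition the indices into consecutive intervals $I_j=[n_j,n_{j+1})$ with $\sum_{n\in I_j}\alpha_n\to1$. As $d\to\infty$,
$$N_d(a,b)\to(a^2+a|b|+|b|^2)^{1/2}\ge a+|b|/2$$
uniformly for $a,|b|\in[0,1]$. We may therefore choose distinct $d_j\ge|I_j|$ such that, in this range,
$$N_{d_j}(a,b)\ge a+\tfrac12|b|-\tfrac14\min_{n\in I_j}\alpha_n.\tag{2.14}$$
Assign to the indices $n\in I_j$ distinct coordinate unit vectors $v_n$ from the $b$-part of $X_{d_j}$. Define
$$x_0=0,\qquad x_{n+1}=\alpha_nv_n+\beta_nx_n+\gamma_nSx_n.$$
Then $x_n\in C$ and $\|x_n\|\le1$.

Fix $j$, and let $(a_n,b_n)$ be the component of $x_n$ in $X_{d_j}$. For every $n$,
$$a_{n+1}=\beta_na_n+\gamma_nN_{d_j}(a_n,b_n)\ge(1-\alpha_n)a_n.$$
If $n-1\in I_j$, then $|b_n|\ge\alpha_{n-1}$, and (2.14) improves this to
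$$a_{n+1}\ge(1-\alpha_n)a_n+\gamma\alpha_{n-1}/4.$$
Hence, for $n_{j+1}<n\le n_{j+2}$,
$$\|x_n\|\ge a_n\ge\frac\gamma4\Big(\sum_{i\in I_j}\alpha_i\Big)\prod_{i\in I_j\cup I_{j+1}}(1-\alpha_i).$$
The right side tends to $\gamma e^{-2}/4$, so $\liminf_n\|x_n\|>0$.

For $n\ge n_{j+1}$, the norm of $(a_n,b_n)$ is multiplied at each step by at most $1-\alpha_n$. Thus every block component of $x_n$ tends to zero, and $\{x_n\}$ has no cluster point.

Let $\ell_n$ be the coordinate functional of $v_n$. We have $\ell_n(x_m)=0$ for $m\le n$ and $\ell_n(x_m)>0$ for $m>n$, so the points $x_n$ are distinct. Conditions (i) and (ii) of Lemma 1.6 follow from (2.13) and uniform Gâteaux differentiability. That lemma supplies the required $g$, with $g(x_n)=v_n$. $\square$

Taking $e_n=Sx_n$ turns this example into an instance of (1.1), for every choice of weights allowed in Corollary 2.2. A similar construction works in the $\ell_2$-sum of any smooth space that is not uniformly smooth.

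**Theorem 2.4.** *A real smooth Banach space $X$ is uniformly smooth if and only if the following holds in $E=\ell_2(X)$. Whenever $C\subset E$ is closed and convex, $S:C\to C$ is nonexpansive with a fixed point, and $g:C\to C$ is a continuous bounded strong pseudocontraction, every sequence in $C$ of the form*
$$x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_nSx_n+\xi_n,$$
*with weights and errors as in Theorem 2.1, converges strongly.*

*Proof.* If $X$ is uniformly smooth, then so is $\ell_2(X)$, by duality and Day's theorem [9] that $\ell_2(Y)$ is uniformly convex whenever $Y$ is. Apply Theorem 2.1(3) with $A=C\times\{0\}$.

Suppose that $X$ is not uniformly smooth. Then there is $c>0$ such that, for arbitrarily small $\tau\in(0,\frac12)$, some unit vectors $u,y$ satisfy
$$\|u+\tau y\|\ge1+\tau\langle y,Ju\rangle+2c\tau.$$
Put $v=\frac12(y-\langle y,Ju\rangle u)$. Then $0<\|v\|\le1$ and $\langle v,Ju\rangle=0$. The last inequality reads $\|a_0u+b_0v\|\ge a_0+cb_0$, where $a_0=1+\tau\langle y,Ju\rangle$ and $b_0=2\tau$. The quotient $(\|u+bv\|-1)/b$ is nondecreasing in $b>0$, and $b_0/a_0\le4\tau$. Therefore
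$$\|au+bv\|\ge a+cb\quad\text{for }0\le a\le1,\ b\ge4\tau.\tag{2.15}$$

Take $\alpha_n=(n+4)^{-1}$, $\beta_n=(n+4)^{-1/2}$ and $\gamma_n=1-\alpha_n-\beta_n\ge\frac14$. Partition the indices into intervals $I_j=[n_j,n_{j+1})$, $j\ge1$, with $n_j$ even and $\sum_{n\in I_j}\alpha_n\to1$. For $j\ge1$, choose a pair $(u_j,v_j)$ as above with $4\tau\le\min_{n\in I_j}\alpha_n$, and put $(u_0,v_0)=(u_1,v_1)$. Define
$$C=\{(x^{(j)})_{j\ge0}\in E:x^{(j)}\in[0,\infty)u_j+[0,\infty)v_j\},\qquad Sx=(\|x^{(j)}\|u_j)_{j\ge0}.$$
Then $C$ is a closed convex cone, and $S$ is a nonexpansive self-mapping of $C$ that fixes $0$.

For even $n\in I_j$, let $w_n$ have $v_j$ in position $j$ and zeros elsewhere, and let $\xi_n=0$. For odd $n$, let $w_n=0$ and $\xi_n=-\beta_n\alpha_{n-1}w_{n-1}$. Thus $\|\xi_n\|=o(\alpha_n)$. Put
$$x_0=(u_0,0,0,\dots),\qquad x_{n+1}=\alpha_nw_n+\beta_nx_n+\gamma_nSx_n+\xi_n.$$
By induction, $x_n\in C$, and for even $n$ each $x_n^{(i)}$ belongs to $[0,1]u_i$. Indeed, let $n\in I_j$ be even and let $x_n^{(j)}=au_j$. Then $x_{n+1}^{(j)}=(1-\alpha_n)au_j+\alpha_nv_j$ and $x_{n+2}^{(j)}=a'u_j$, where, by (2.15),
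$$1\ge a'=\beta_{n+1}(1-\alpha_n)a+\gamma_{n+1}\|x_{n+1}^{(j)}\|\ge(1-\alpha_{n+1})(1-\alpha_n)a+\frac c4\alpha_n.$$
At each step $n\in I_j$, the other components are multiplied by $1-\alpha_n$.

As in the proof of Theorem 2.3, $\liminf_n\|x_n\|\ge ce^{-2}/8$ while every component tends to zero. Hence $\{x_n\}$ has no cluster point. Its terms are distinct because $\|x_n^{(0)}\|$ is strictly decreasing.

For odd $n$, put $\ell_n=0$. For even $n\in I_j$, choose $\ell_n\in E^*$ with $\ell_n(x)=b$ whenever $x^{(j)}=au_j+bv_j$. For such $x$,
$$\langle w_n,Jx\rangle=\langle v_j,J(au_j+bv_j)\rangle.$$
This is the derivative of the convex function $b\mapsto\frac12\|au_j+bv_j\|^2$. It vanishes at $b=0$ and is uniformly continuous on bounded sets of pairs $(a,b)$. So conditions (i) and (ii) of Lemma 1.6 hold, and that lemma gives a continuous bounded strong pseudocontraction $g:C\to C$ with $g(x_n)=w_n$. The stated convergence property therefore fails. $\square$

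**Remark 2.5.** Corollary 2.2 contains Theorem 2.1 of Li and Zhao [13] and omits their conditions on $|\delta_{n+1}-\delta_n|$ and $|\lambda_{n+1}-\lambda_n|$. For the spaces of Theorem 2.1, it answers their question affirmatively whenever $g$ extends to a neighborhood of $F$ as in (H1), and in particular whenever $A$ is densely defined. Theorem 2.3 shows that the answer for their scheme is negative on general domains.

The growth bound in (2.3) cannot be replaced by boundedness on bounded sets. For example, in $\mathbb R$ take $S=\mathrm{Id}$, $A=0$, $g(x)=-x^3$, $\alpha_n=1/(n+2)$, $\xi_n=0$ and $x_0=3$. Then $|x_{n+1}|\ge2|x_n|$ for all $n$. The necessity statements in Theorem 2.1(2) and Theorem 2.4 use errors of size $o(\alpha_n)$, whereas Theorem 2.3 uses no errors.

Several ingredients are borrowed. The invariance condition in (2.3) is that of Krasnosel'skiĭ's fixed point theorem [12], and (2.11) is modeled on Bénilan's integral solutions; see [2]. The passage to limit curves and the concatenation in Step 5 follow the theory of asymptotic pseudotrajectories of Benaïm and Hirsch [3]. That theory takes relative compactness of the iterates as a hypothesis when describing limit sets. Here it is proved in Step 3, with no compactness assumption on $S$, on the resolvents, or on $F$.
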